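# A Short Analysis of the Long-Step Barrier Method for Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the complexity theorem of Anstreicher, den Hertog, Roos, and Terlaky for the long-step logarithmic barrier method in convex quadratic programming. As in their theorem, the feasible set is bounded and the method starts at a nearly centered interior point. We show that multiplying the barrier parameter by $1-\theta$ costs at most $11(\theta\sqrt n+\frac12)^2/(1-\theta)$ linesearches, which is less than the original bound for every $n$ and $0<\theta<1$. For the usual parameter choices, the $O(\sqrt nL)$ and $O(nL)$ iteration bounds follow. The proof needs one identity and elementary estimates for the logarithm. It does not use the central path, quadratic convergence, or the theory of self-concordance.

**Key Words.** Convex quadratic programming, Logarithmic barrier function, Long-step method, Iteration bound.

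## 1. Introduction

Among the interior-point methods that followed Karmarkar's algorithm [6], long-step barrier methods are distinguished by allowing large reductions of the barrier parameter. Each reduction is followed by linesearches along Newton directions, until the iterate is nearly centered again. For linear programming (LP), polynomial bounds for such methods were given by Gonzaga [5] and by den Hertog, Roos, and Vial [4]. Anstreicher, den Hertog, Roos, and Terlaky [2] obtained them for convex quadratic programming (QP), and Anstreicher [1] later treated a dual version.

The difficult step is to bound how far the barrier function can fall after a reduction. In [2] this is done by comparing the iterates with exact centers. The argument requires monotonicity of the primal and dual objectives along the central path, relations between three proximity measures, quadratic convergence, and two summations over an infinite sequence of Newton steps. The theory of self-concordance of Nesterov and Nemirovskii [7] supplies general estimates for the passage between an iterate and its center; see Renegar [9, Chapter 2].

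Two shorter arguments are closest to ours. Boyd and Vandenberghe [3, Section 11.5] bound the fall of the barrier function by weak duality, but they start from an exact center, which the algorithm of [2] does not compute. For LP, the Newton step at a nearly centered point yields a dual feasible solution (Roos and Vial [11]), and such a solution bounds the barrier function from below (see Roos, Terlaky, and Vial [10] and Vandenberghe [12]).

In this paper we combine these two ideas, in a purely primal form, so that the centers drop out. We show that a point which is nearly centered for $\mu$ minimizes the barrier function for $(1-\theta)\mu$ up to an error $\mu(\theta\sqrt n+\frac12)^2$, for every $\theta\in[0,1]$. For $\theta<1$ this limits the number of linesearches, and for $\theta=1$ it gives the accuracy of the output. One lemma thus replaces Lemmas 1–5 of [2] and the comparison of successive centers. The algorithm is that of [2], and the counting of steps by the decrease in the barrier function is due to Gonzaga [5]. No result from the literature is used in the proofs.

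Section 2 contains the identity on which the analysis rests, and Section 3 the estimate for nearly centered points. The algorithm is recalled in Section 4 and its iterations are counted in Section 5. Section 6 collects some remarks.

NOTATION. We write $e=(1,\dots,1)^T$, $X=\operatorname{diag}(x)$, and $I$ for the identity matrix. The Euclidean norm is $\|\cdot\|$, and $\|v\|_H^2=v^THv$ for a positive definite matrix $H$.

## 2. Properties of the Barrier Function

The problem is

$$
\text{(QP)}\qquad \min\{\,q(x)=c^Tx+\tfrac12x^TQx \;:\; Ax=b,\ x\ge0\,\},
$$

where $x\in\mathbb R^n$ and $Q$ is symmetric and positive semidefinite. A feasible $x$ is *strictly feasible* if $x>0$. We assume that the feasible set is bounded and contains such a point. The optimal value is $z^*$. In bounds involving $L$, the data are integers and $L\ge n$ is their total length.

For $x>0$ and $\mu\ge0$ put

$$
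\phi(x,\mu)=q(x)-\mu\sum_{j=1}^n\ln x_j .
$$

For $\mu>0$ the barrier function of [2] is $\phi/\mu$, which has the same Newton directions and linesearches. Our normalization has the advantage that $\phi(x,0)=q(x)$.

Fix a strictly feasible $x$ and $\mu>0$, and let

$$
g=\frac{X(c+Qx)}{\mu}-e,\qquad W=\frac{XQX}{\mu},\qquad H=I+W .
$$

Then $g$ and $H$ are the gradient and Hessian of $v\mapsto\phi(x+Xv,\mu)/\mu$ at $v=0$. Since $H$ is positive definite, there is a unique $p=p(x,\mu)$ such that

$$
AXp=0,\qquad (g+Hp)^Tv=0\quad\text{whenever } AXv=0. \tag{1}
$$

This is the scaled projected Newton direction. Proximity is measured by $\lambda=\lambda(x,\mu)=\|p\|_H$. As $W$ is positive semidefinite, $\|v\|\le\|v\|_H$ for all $v$.

LEMMA 1. *Let $z=x+Xv$ be strictly feasible and let $0\le\theta\le1$. Then*

$$
\frac{\phi(x,(1-\theta)\mu)-\phi(z,(1-\theta)\mu)}{\mu}
=p^THv-\tfrac12v^TWv+\sum_{j=1}^n\big[(1-\theta)\ln(1+v_j)-v_j\big]. \tag{2}
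$$

PROOF. We have $AXv=0$, so $g^Tv=-p^THv$ by (1). Because $q$ is quadratic,

$$
\frac{q(x)-q(z)}{\mu}=-(g+e)^Tv-\tfrac12v^TWv=p^THv-e^Tv-\tfrac12v^TWv .
$$

The logarithmic terms follow from $z_j/x_j=1+v_j$. □

Besides $\ln u\le u-1$ for $u>0$, we need two lower bounds for the logarithm. For $|u|<1$ its power series gives $\ln(1+u)\ge u-\frac12u^2-|u|^3/(3(1-|u|))$. Hence

$$
\ln(1+u)\ge u-u^2\quad\text{if } |u|\le\tfrac12, \tag{3}
$$

$$
\ln(1+u)\ge u-\tfrac23u^2\quad\text{if } |u|\le\tfrac13. \tag{4}
$$

## 3. Properties of Nearly Centered Points

We call $x$ *nearly centered* for $\mu$ if $\lambda(x,\mu)\le\frac12$. The next lemma compares such a point with an arbitrary strictly feasible point.

LEMMA 2. *If $\lambda(x,\mu)\le\frac12$, then for every strictly feasible $z$ and every $\theta\in[0,1]$,*

$$
\phi(x,(1-\theta)\mu)-\phi(z,(1-\theta)\mu)\le\mu\big(\theta\sqrt n+\tfrac12\big)^2 .
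$$

PROOF. Both sides are continuous in $\theta$, so we may take $\theta<1$. Write $z=x+Xv$. From $(p-v)^TW(p-v)\ge0$ we get

$$
p^THv-\tfrac12v^TWv\le p^Tv+\tfrac12p^TWp .
$$

The right-hand side of (2) is therefore at most

$$
\tfrac12p^TWp+\sum_{j=1}^n\big[(1-\theta)\ln(1+v_j)-(1-p_j)v_j\big]. \tag{5}
$$

Since $|p_j|\le\lambda\le\frac12$, we can apply $\ln u\le u-1$ twice and (3) once:

$$
\begin{aligned}
\ln(1+v_j)&=\ln\frac{(1-p_j)(1+v_j)}{1-\theta}+\ln(1-\theta)-\ln(1-p_j)\\
&\le\frac{(1-p_j)(1+v_j)}{1-\theta}-1-\theta+p_j+p_j^2 .
\end{aligned}
$$

When this is inserted in (5), $v_j$ cancels, and the $j$th bracket is at most

$$
(1-p_j)-(1-\theta^2)+(1-\theta)(p_j+p_j^2)=\theta^2-\theta p_j+(1-\theta)p_j^2 .
$$

Now $-e^Tp\le\sqrt n\,\lambda$ and $\|p\|^2+\frac12p^TWp\le\lambda^2$. So (5) is at most

$$
\theta^2n+\theta\sqrt n\,\lambda+\lambda^2\le\big(\theta\sqrt n+\tfrac12\big)^2. \qquad\square
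$$

## 4. The Algorithm

The method of [2] reads as follows in our notation.

**Algorithm**

**Input:** a reduction parameter $\theta\in(0,1)$, an accuracy parameter $t$, an initial value $\mu_0>2^{-t}$, and a strictly feasible $x^0$ with $\lambda(x^0,\mu_0)\le\frac12$.

Set $x:=x^0$ and $\mu:=\mu_0$. While $\mu>2^{-t}$, perform an *outer iteration*, consisting of two steps:

1. While $\lambda(x,\mu)\ge\frac12$, perform an *inner iteration*: compute $p=p(x,\mu)$ and replace $x$ by the minimizer of $\phi(\cdot,\mu)$ on $\{x+\alpha Xp:\alpha\ge0\}\cap\{z:z>0\}$.
2. Set $\mu:=(1-\theta)\mu$.

The minimizer in step 1 exists, because the segment searched is bounded and $\phi$ tends to infinity at its far end. The condition $\mu_0>2^{-t}$ only excludes the case in which no iteration is made.

## 5. Convergence Analysis

We count the outer iterations first. That each of them is finite is shown independently in Theorem 2.

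THEOREM 1. *The algorithm performs at most $K=\lceil\theta^{-1}\ln(2^t\mu_0)\rceil$ outer iterations, and its output $x$ satisfies*

$$
q(x)-z^*\le\frac{(\sqrt n+\frac12)^2}{1-\theta}\,2^{-t}.
$$

*In particular, if $\mu_0$ and $1/(1-\theta)$ are at most $2^{O(L)}$, then any prescribed accuracy $2^{-O(L)}$ is reached with $t=O(L)$ and $K=O(L/\theta)$.*

PROOF. The count follows from $(1-\theta)^K\mu_0\le\exp(-\theta K)\mu_0\le2^{-t}$. The output is nearly centered for the value $\mu$ used in the last outer iteration, and $(1-\theta)\mu\le2^{-t}$. Lemma 2, with $1$ in place of $\theta$, gives

$$
q(x)-q(z)\le\mu(\sqrt n+\tfrac12)^2
$$

for all strictly feasible $z$. These points are dense in the feasible set, so $q(z)$ may be replaced by $z^*$. The last assertion follows since $n\le L$. □

A restriction on $1/(1-\theta)$ is implicit in [2] as well: if $(1-\theta)\mu_0\le2^{-t}$, the algorithm stops without ever centering for a value below $\mu_0$.

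The next lemma is the standard damped Newton estimate (compare [2, Lemma 6] and [7]). Here it is another consequence of (2).

LEMMA 3. *Each inner iteration decreases $\phi(\cdot,\mu)$ by more than $\mu/11$.*

PROOF. We have $\lambda\ge\frac12$. Take $v=p/(3\lambda)$. Then $\|v\|\le\|v\|_H=\frac13$, so $z=x+Xv$ is strictly feasible and is a candidate in the linesearch. By (2) with $\theta=0$, and by (4),

$$
\frac{\phi(x,\mu)-\phi(z,\mu)}{\mu}
\ge\frac\lambda3-\tfrac12v^TWv-\tfrac23\|v\|^2
\ge\frac\lambda3-\tfrac23\|v\|_H^2
\ge\frac16-\frac2{27}=\frac5{54}>\frac1{11}. \qquad\square
$$

THEOREM 2. *No outer iteration contains more than*

$$
\frac{11}{1-\theta}\big(\theta\sqrt n+\tfrac12\big)^2
$$

*inner iterations.*

PROOF. An outer iteration other than the first works with a parameter $(1-\theta)\mu$ and starts at a point $x$ that is nearly centered for $\mu$. Let $z$ be the point reached after $N$ of its inner iterations. By Lemmas 3 and 2,

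$$
\frac{N(1-\theta)\mu}{11}\le\phi(x,(1-\theta)\mu)-\phi(z,(1-\theta)\mu)\le\mu\big(\theta\sqrt n+\tfrac12\big)^2 .
$$

For the first outer iteration the same argument applies with $0$ in place of $\theta$, and gives $N\le11/4$. □

This contains Theorem 2 of [2], whose bound is the right-hand side of

$$
\frac{11}{1-\theta}\big(\theta\sqrt n+\tfrac12\big)^2
=\frac{11\theta}{1-\theta}\big(\theta n+\sqrt n+\tfrac14\big)+\frac{11}4
<\frac{11\theta}{1-\theta}\big(\theta n+3\sqrt n\big)+\frac{11}3 .
$$

For $\mu_0\le2^{O(L)}$ and $t=O(L)$, the two theorems bound the total number of iterations by

$$
\frac{1}{1-\theta}\Big(\theta n+\frac1\theta\Big)\,O(L).
$$

In particular:

- If $\theta$ is of order $1/\sqrt n$ and bounded away from $1$, the total is $O(\sqrt nL)$.
- If $\theta$ is a constant in $(0,1)$, the total is $O(nL)$.

## 6. Concluding Remarks

*6.1. The Dual Solution Behind Lemma 2.* By (1), $g+Hp=XA^Ty/\mu$ for some $y$. With $x^+=x+Xp$ and $s=\mu X^{-1}(e-p)$, this equation becomes

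$$
A^Ty-Qx^++s=c .
$$

If $\|p\|<1$, then $s>0$, so $(x^+,y,s)$ is feasible for the dual of (QP). This solution is well known. It underlies the proof of Lemma 3 of [2], and Permenter [8] uses an analogous one.

In the proof of Lemma 2, the inequality $\ln u\le u-1$ is applied to $u=z_js_j/((1-\theta)\mu)$. For $p=0$ this is the step taken by Boyd and Vandenberghe [3]. The point of Lemma 2 is that the step works for a nearly centered $x$ as it stands, with no need to estimate the distance from $x$ to a center.

*6.2. Weaker Requirements.* No rank condition on $A$ was used. The exact linesearch can be replaced by any rule that keeps the iterate strictly feasible and does at least as well as the step $\alpha=1/(3\lambda)$ of Lemma 3.

The centering of $x^0$ affects only the first outer iteration. For an arbitrary strictly feasible $x^0$, Lemma 3 bounds the number of its inner iterations by

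$$
\frac{11}{\mu_0}\Big(\phi(x^0,\mu_0)-\inf_z\phi(z,\mu_0)\Big),
$$

where $z$ ranges over the strictly feasible points. This recovers the relaxed starting condition of [2, Section 6.4].
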